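# SHARP HÖLDER EXPONENTS FOR SOLVING NONLINEAR COMPLEMENTARITY PROBLEMS BY A PROBABILITY-ONE HOMOTOPY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, on the Hölder scale, how smooth $F:R^n\to R^n$ must be for the smoothing homotopy method for the nonlinear complementarity problem to work from almost every starting point. Suppose that the zero set of the homotopy is bounded, as it is under a nonmonotone condition at infinity. If $F\in C^{1,1/2}$, then for almost every start the component containing the start is a regular $C^1$ curve whose limit points solve the problem. If $F\in C^{1,1/3}$, it is still a single curve, possibly with singular points. The first exponent is optimal for $n\ge2$ and the second for $n\ge3$. Below either exponent, the corresponding conclusion can fail at every start in any prescribed bounded set. The same two thresholds hold for the fixed point homotopy of Chow, Mallet-Paret and Yorke.

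## 1. INTRODUCTION

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for $x\in R^n$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

Homotopy methods can treat (1) without monotonicity [5, 16, 19]. They go back to the theorem of Chow, Mallet-Paret and Yorke [7] on the fixed point homotopy

$$H(x,a,\mu)=(1-\mu)F(x)+\mu(x-a).\tag{2}$$

If $F\in C^2$, then for almost every starting point $a$ the zero set of (2) consists of regular curves, and these can be traced numerically [2]. For the NCP, Fan, Xu and Gao [9] use the Chen-Harker-Kanzow-Smale function

$$\varphi(p,q,\mu)=\tfrac12\Big(p+q-\sqrt{(p-q)^2+4\mu^2}\Big)$$

and the homotopy

$$H(x,a,\mu)=(1-\mu)\Theta(x,\mu)+\mu(x-a),\qquad \Theta_i(x,\mu)=\varphi(x_i,F_i(x),\mu).\tag{3}$$

They keep the path bounded by a condition of Xu and Dang [19], which we read as follows.

**Assumption 1.** $F(x)>0$ for all $x\ge0$ of sufficiently large norm.

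If $a$ has negative entries, the path can leave $R^n_+$, and Assumption 1 is then insufficient (Example 3.3). We use the following condition, which Assumption 1 implies whenever $a\ge0$.

**Assumption 2 (at $a$).** There is $\rho$ such that $F_i(x)\ge0$ whenever $x\ge\min(a,0)$ and $x_i=\max_jx_j\ge\rho$.

The standing hypothesis in [9] is $F\in C^1$, and the regularity of the zero set is asserted under it. The convergence theorem there assumes $F\in C^2$. We ask which smoothness the method really needs. Throughout, $C^{1,\alpha}$ means that the derivative is locally Hölder continuous with exponent $\alpha$.

For general maps $R^{n+1}\to R^n$ the answer is known. Bates [4] proved Sard's theorem in the class $C^{1,1}$, and examples of Whitney's type [17, 15] rule out every smaller exponent. Alberti, Bianchini and Crippa [1] proved that almost no level set of a $C^{1,1/2}$ map branches, and gave counterexamples of lower smoothness. We show that the homotopies (2) and (3) need strictly less than these results require.

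| Conclusion for almost every start with bounded zero set | From the general theory | This paper | Optimal for |
|---|---|---|---|
| The start lies on a regular $C^1$ curve leading to $\mu=0$ | $C^{1,1}$ | $C^{1,1/2}$ | $n\ge2$ |
| The component of the start is a single curve leading to $\mu=0$ | $C^{1,1/2}$ | $C^{1,1/3}$ | $n\ge3$ |

More generally, for $1\le k<n$, points where the Jacobian of the homotopy loses rank $k$ are absent for almost every start if $F\in C^{1,1/(k+1)}$, and this exponent is optimal. In particular, the regularity statement in [9, Lemma 4] is false for $C^1$ maps when $n\ge2$.

The gain comes from the analytic dependence on $\mu$, which confines the singular points to Hölder graphs. The use of density points at an endpoint exponent goes back to [4], and the use of Moore's triod theorem follows [1]. Our counterexamples use nested cells, as do those of [1, 17]. Here they must match both the values and the slopes of a prescribed family of surfaces, and the singular point must lie on the component of the start.

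We record the properties of (3) that will be needed.

**Proposition 1.** *Let $0<\mu<1$, and put $u=x+\frac{\mu}{1-\mu}(x-a)$ and $v=F(x)+\frac{\mu}{1-\mu}(x-a)$.*

(i) *$H_i=0$ if and only if $u_i>0$ and $u_iv_i=\mu^2$.*

(ii) *If $x_i>\mu a_i$, then $H_i$ is a positive multiple of $F_i(x)-y(x_i,a_i,\mu)$, where*

$$y(p,b,\mu)=\frac{\mu^2(1-\mu)}{p-\mu b}-\frac{\mu}{1-\mu}(p-b).\tag{4}$$

*The factor is a smooth function of $(x_i,F_i(x),a_i,\mu)$.*

*Proof.* Since $\varphi(p+t,q+t,\mu)=\varphi(p,q,\mu)+t$, we have $H_i=(1-\mu)\varphi(u_i,v_i,\mu)$. The function $\varphi(p,q,\mu)$ vanishes exactly when $p>0$ and $pq=\mu^2$, and its partial derivatives in $p$ and $q$ are positive. Finally, $u_i=(x_i-\mu a_i)/(1-\mu)$. ∎

**Remark 1.** For both (2) and (3) we can write $H=\mu(\Phi-a)$, where

$$\Phi(x,\mu)=\Psi(x,F(x),\mu),\qquad \Psi\ \text{is real analytic on } R^n\times R^n\times(0,\infty),\qquad \Psi(x,y,1)=x.\tag{5}$$

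Theorems 1 and 2 hold for every homotopy of this form.

Section 2 proves the Sard theorem for (5) and the convergence of the homotopy path. Section 3 shows that the exponents cannot be lowered.

## 2. HOMOTOPY METHOD FOR NCP AND ITS CONVERGENCE UNDER LOW SMOOTHNESS

Put $Z_a=\{(x,\mu)\in R^n\times(0,1]:\Phi(x,\mu)=a\}$. Let $\Gamma_a$ be the connected component of $Z_a$ containing $(a,1)$. We write $|S|$ for Lebesgue outer measure and call one-dimensional Hausdorff measure length.

**Definition 1.** If $F\in C^1$, the *corank* of $(x,\mu)$ is $n-\operatorname{rank}D\Phi(x,\mu)$. The point is *regular* if its corank is $0$ and *singular* otherwise. A *homotopy path* is a continuous injective map $[0,1)\to Z_a$ that starts at $(a,1)$ and along which $\mu\to0$. We identify it with its image. A *triod* is a homeomorphic image of the letter Y.

We use three classical results.

**Lemma 1.** (Continuation Principle [6, 8]). *Let $B\subset R^k$ be a closed ball. Let $G:[t_0,t_1]\times B\to R^k$ be continuous, with no zero on the lateral boundary $[t_0,t_1]\times\partial B$. Let $S$ be clopen, that is, open and closed, in $G^{-1}(0)$. Then the Brouwer degree of $G(t,\cdot)$ on a neighborhood that isolates the slice $S_t$ from the other zeros does not depend on $t$.*

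We call this degree the *flux* of $S$. Recall also that two points in different components of a compact set are separated by a clopen subset.

**Lemma 2.** (Sets of Finite Length [3, 10, 18]). (i) *If $\Phi$ is locally Lipschitz on an open subset of $R^{n+1}$, with values in $R^n$, then almost every level set has locally finite length.*

(ii) *A compact connected set of finite length is locally connected, and its connected relatively open subsets are arcwise connected.*

**Lemma 3.** (Triod Theorem [14]). *Every family of pairwise disjoint triods in the plane is countable.*

The next lemma is where analyticity enters.

**Lemma 4.** *Let $G(x,\mu)$ be scalar and analytic in $\mu>0$. Suppose that $G$ and all its $\mu$-derivatives are locally $\alpha$-Hölder in $(x,\mu)$. Then the zeros $(x,\mu)$ of $G$ with $G(x,\cdot)\not\equiv0$ are covered by countably many graphs $\mu=m(x)$ of $\alpha$-Hölder functions on open sets. If $G$ and its $\mu$-derivatives are $C^1$, the functions $m$ can be taken $C^1$.*

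*Proof.* Such a zero has a finite order $j\ge1$ in $\mu$. Near it, $G_1=\partial_\mu^{j-1}G$ satisfies $|\partial_\mu G_1|\ge c>0$. So the zero set of $G_1$ is locally a graph $\mu=m(x)$, and this graph contains all nearby zeros of $G$ of order $j$. Moreover,

$$c|m(x)-m(x')|\le|G_1(x,m(x'))-G_1(x',m(x'))|\le C|x-x'|^\alpha .$$

In the $C^1$ case, use the implicit function theorem. For each $j$, countably many such neighborhoods cover the zeros of order $j$. ∎

**Theorem 1.** (Sard theorem for homotopies). *Let $\Phi$ be as in (5), let $1\le k\le n$, and let $F\in C^{1,\alpha}$ with $\alpha=1/(k+1)$. Then for almost every $a$, the set $Z_a$ has no point of corank at least $k$. For $k=n$ it suffices that $F\in C^1$.*

*Proof.* Let $\Sigma$ be the set of points of corank at least $k$. We prove that $|\Phi(\Sigma)|=0$.

*Step 1. Points of $\Sigma$ with $\partial_\mu\Phi=0$.* Let $X_0$ be the closed set of those $x$ for which $\Phi(x,\cdot)$ is constant. For $x\in X_0$ we have $\Phi(x,\mu)=x$. At a density point of $X_0$ it follows that $\partial_x\Phi(x,\mu)=I$ for every $\mu$. Hence the singular points over $X_0$ have their values in a null set.

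For $x\notin X_0$, apply Lemma 4 to the components of $\partial_\mu\Phi$. The points in question lie on countably many $C^1$ graphs $\mu=m(x)$. They are critical points of the $C^1$ maps $x\mapsto\Phi(x,m(x))$ between spaces of equal dimension, so their values form a null set.

This step uses only $F\in C^1$, and it settles the case $k=n$.

*Step 2. Reduction.* Let $k<n$, and consider a neighborhood in which, say, $\partial_\mu\Psi_1\ne0$. By the analytic implicit function theorem, $s=\Psi_1(x,y,\mu)$ can replace $\mu$ as a variable. Then $\Phi$ takes the form

$$(x,s)\mapsto(s,w(x,s)),\qquad w(x,s)=W(x,F(x),s)\in R^{n-1},$$

with $W$ analytic. On $\Sigma$ we have $\operatorname{rank}\partial_xw\le n-1-k$.

The function $\det\partial_x\Phi$ vanishes on $\Sigma$ and equals $1$ at $\mu=1$. By Lemma 4, $\Sigma$ is covered by countably many $\alpha$-Hölder graphs $\mu=m(x)$. In the new variable these are graphs $s=\sigma(x)=\Phi_1(x,m(x))$, again $\alpha$-Hölder.

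It therefore suffices to consider a compact set $X\subset R^n$ and an $\alpha$-Hölder function $\sigma$ defined near $X$, with

$$\operatorname{rank}\partial_xw(x,\sigma(x))\le n-1-k\qquad(x\in X).\tag{6}$$

Define the outer measure $\nu(E)=|\{(\sigma(x),w(x,\sigma(x))):x\in E\cap X\}|$. We must show that $\nu(X)=0$.

*Step 3. Rescaling.* Fix $x_0\in X$ and put $s_0=\sigma(x_0)$. After an orthogonal change of the coordinates of $w$, write $w=(w^1,w^2)\in R^{n-1-k}\times R^k$ with $\partial_xw^2(x_0,s_0)=0$. Put

$$J=\partial_xw^1(x_0,s_0),\qquad M=\partial_s\partial_xw^2(x_0,s_0).$$

For $x=x_0+\delta\xi$ with $|\xi|\le1$, and $s=s_0+\delta^\alpha\tau$, define

$$u_\delta(\xi,\tau)=\frac{w^1(x,s)-w^1(x_0,s)}{\delta},\qquad v_\delta(\xi,\tau)=\frac{w^2(x,s)-w^2(x_0,s)}{\delta^{1+\alpha}}.$$

Also put $g_\delta(\xi)=v_\delta(\xi,0)$ and $\tau_\delta(\xi)=\delta^{-\alpha}(\sigma(x_0+\delta\xi)-s_0)$.

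The functions $\tau_\delta$, $g_\delta$ and $Dg_\delta$ vanish at $0$, and $\tau_\delta$ and $Dg_\delta$ have bounded $\alpha$-Hölder constants. Since $\partial_s\partial_xw$ is continuous,

$$u_\delta=J\xi+o(1),\qquad v_\delta=g_\delta(\xi)+\tau M\xi+o(1)\qquad(\delta\to0).\tag{7}$$

These expansions hold together with their first $\xi$-derivatives, uniformly for bounded $\tau$.

The change of target variables $(s,w)\mapsto(\tau,u,v)$ is a shear followed by a dilation. It divides volume by

$$\delta^{\alpha+(n-1-k)+k(1+\alpha)}=\delta^n.$$

Let $B_\delta$ be the closed ball of radius $\delta$ about $x_0$, and let $X_\delta=\{\xi:x_0+\delta\xi\in X\cap B_\delta\}$. Then

$$\nu(B_\delta)=\delta^n|S_\delta|,\qquad S_\delta=\big\{\big(\tau_\delta(\xi),u_\delta(\xi,\tau_\delta(\xi)),v_\delta(\xi,\tau_\delta(\xi))\big):\xi\in X_\delta\big\}.$$

The sets $S_\delta$ are bounded uniformly in $x_0\in X$ and small $\delta$. Thus $\nu(B_\delta)\le C\delta^n$, and $\nu$ vanishes on Lebesgue null sets. By the Vitali covering theorem, it remains to prove that $|S_\delta|\to0$ whenever $x_0$ is a density point of $X$.

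*Step 4. The limit set is null.* Let $x_0$ be a density point. Every sequence $\delta\to0$ has a subsequence along which $g_\delta\to g$ in $C^1$ and $\tau_\delta\to\tau$ uniformly. By (7), $S_\delta$ eventually lies in any given neighborhood of the compact set

$$S=\{(\tau(\xi),\,J\xi,\,g(\xi)+\tau(\xi)M\xi):|\xi|\le1\}.$$

So it suffices to show that $|S|=0$. This is clear if $J$ is not surjective, and we assume that it is.

Every point of the unit ball is a limit of points of $X_\delta$. By (6) and (7), the matrix with row blocks $J$ and $Dg(\xi)+\tau(\xi)M$ has rank at most $n-1-k$ for every $|\xi|\le1$. As $J$ already has this rank,

$$Dg(\xi)+\tau(\xi)M=0\quad\text{on }\ker J.\tag{8}$$

Fix a value of $J\xi$, and let $D$ be the corresponding slice of the unit ball. Let $g_1$ and $\ell$ be the first components of $g$ and $M\xi$. By Fubini's theorem it suffices to show that the compact planar set

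$$T=\{(\tau(\xi),\,g_1(\xi)+\tau(\xi)\ell(\xi)):\xi\in D\}$$

is null. By (8), $dg_1=-\tau\,d\ell$ along $D$.

If $\ell$ is constant on $D$, then so is $g_1$, and $T$ lies on a line. Otherwise $g_1=G\circ\ell$ on $D$ for a $C^1$ function $G$ of one variable, and $\tau=-G'\circ\ell$. The section of $T$ at a given $\tau$ then consists of critical values of $t\mapsto G(t)+\tau t$. It is null by the one-dimensional Sard theorem, so $|T|=0$. ∎

**Lemma 5.** (Boundedness of the zero set). *For the homotopy (3), let $F$ be continuous and let Assumption 2 hold at $a$. Then on $Z_a$,*

$$x\ge\min(a,0),\qquad\max_ix_i\le\max\{\rho,\|a\|_\infty+1\}.$$

*If $(x^*,0)$ is a limit point of $Z_a$, then $x^*$ solves (1).*

*Proof.* At $\mu=1$ we have $x=a$. For $\mu<1$, Proposition 1 gives $x=(1-\mu)u+\mu a>\mu a$ and

$$F_i(x)=\mu^2/u_i-\mu(u_i-a_i).$$

If $x_i>|a_i|+1$, then $u_i\ge x_i$, and hence $F_i(x)<\mu^2-\mu<0$. Assumption 2 now gives the upper bound. The last assertion follows from $\varphi(p,q,0)=\min(p,q)$. ∎

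**Theorem 2.** (Convergence of the homotopy path). *Let $\Phi$ be as in (5), with $F$ locally Lipschitz. The following hold for almost every $a$ such that $Z_a$ is bounded.*

(i) *$\Gamma_a$ is arcwise connected, has locally finite length, and contains a homotopy path.*

(ii) *If $F\in C^{1,1/3}$, then $\Gamma_a$ is a single homotopy path.*

(iii) *If $F\in C^{1,1/2}$, then all points of $Z_a$ are regular, and this path is a $C^1$ curve.*

*For the homotopy (3), these conclusions hold at almost every $a$ satisfying Assumption 2, and every limit point of the path as $\mu\to0$ solves (1).*

*Proof.* (i) By Lemma 2, we may assume that the part of $Z_a$ with $2^{-j-1}\le\mu\le2^{-j}$ has finite length $\ell_j$ for every $j\ge0$. Choose a positive decreasing sequence $c_j$ with $\sum c_j\ell_j<\infty$. Let $q$ be the continuous function with $q(0)=0$ and slope $c_j$ on the $j$-th interval.

The embedding $\iota(x,\mu)=q(\mu)(x,1)$ is $Cc_j$-Lipschitz on the $j$-th part of $Z_a$. Hence $\widehat Z=\iota(Z_a)\cup\{0\}$ is compact and has finite length.

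The points $\iota(a,1)$ and $0$ lie in one component $\widehat\Gamma$ of $\widehat Z$. Otherwise a clopen subset of $Z_a$ would contain $(a,1)$ and have $\mu$ bounded away from $0$. Its flux would be $1$ at $\mu=1$ and $0$ for small $\mu$, contrary to Lemma 1.

By Lemma 2, an arc in $\widehat\Gamma$ joins $\iota(a,1)$ to $0$, and this arc gives a homotopy path. The set $\iota(\Gamma_a)$ is a component of $\widehat\Gamma\setminus\{0\}$. It is therefore open in $\widehat\Gamma$ and arcwise connected.

(ii) We first show that $Z_a$ contains no triod for almost every $a$. By Theorem 1 with $k=2$, we may assume that all points of $Z_a$ have corank at most one. For $n=1$ this is automatic.

The set of all points of corank at most one is covered by countably many open sets $U$ of the following kind. On $U$, some $n-1$ components of $\Phi$, together with two further functions, form a $C^1$ chart. Any triod in $Z_a$ contains a smaller triod lying in one such $U$.

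Fix $U$ and the values of these $n-1$ components. The remaining level sets are disjoint subsets of a plane, so by Lemma 3 only countably many of them contain a triod. The set of $a$ for which $\Phi^{-1}(a)\cap U$ contains a triod is measurable, since it is the projection of a Borel set of pairs consisting of $a$ and an embedding of Y. It is null by Fubini's theorem.

Now let $\gamma\subset\Gamma_a$ be a homotopy path. It is closed in $Z_a$. If $\Gamma_a\ne\gamma$, part (i) gives an arc from a point outside $\gamma$ that meets $\gamma$ only at its endpoint. This endpoint is not $(a,1)$, because near $(a,1)$ the set $Z_a$ is a graph over $\mu\le1$ by the implicit function theorem. So we obtain a triod, a contradiction.

(iii) Apply Theorem 1 with $k=1$, part (ii) and the implicit function theorem. The final assertion follows from Lemma 5. ∎

**Remark 2.** The case $k=n$ of Theorem 1 shows that $F\in C^1$ is enough for (iii) when $n=1$, and for (ii) when $n\le2$. Part (i) uses only the standard tools in Lemmas 1 and 2, and we do not claim that its Lipschitz hypothesis is optimal. We also do not claim that the path has only one limit point.

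## 3. COUNTEREXAMPLES

**Theorem 3.** (Sharpness). *Let a bounded set of starting points in $R^n$ be given, and consider the homotopy (3).*

(i) *Let $1\le k<n$ and $0<\alpha<1/(k+1)$. There is $F\in C^{1,\alpha}$ such that, for every $a$ in the given set, $\Gamma_a$ contains a point of corank $k$, and every homotopy path passes through a singular point.*

(ii) *Let $n\ge3$ and $0<\alpha<1/3$. There is $F\in C^{1,\alpha}$ such that, for every $a$ in the given set, $\Gamma_a$ contains two disjoint arcs converging to different solutions of (1), and is not a single homotopy path. For almost every such $a$, each of these two solutions is the limit of a homotopy path.*

*In both cases $F$ satisfies Assumption 1, and it satisfies Assumption 2 at every $a$. Statements (i) and (ii) also hold for the homotopy (2), with bounded sets $Z_a$ and with zeros of $F$ in place of solutions of (1).*

The proof rests on a local construction. Let $B$ be the closed unit ball of $R^k$, and let $Q=[-1,1]\times B$. Let $P:R^k\to R^k$ be either the identity or, when $k=2$, the complex square $P(\zeta)=\zeta^2$. We write $P(t,\zeta)=P(\zeta)$.

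**Lemma 6.** (Nested cylinders). *Let $0<\alpha<1/(k+1)$, let $A\subset R^{k+1}$ be a closed cube, and let $a^0\in A$ and $z^0\in R^{k+1}$. Let $Y:(z^0+Q)\times A\to R^k$ be smooth, and suppose that for some $K$,*

$$|a-a'|\le K\big(|a_1-a'_1|+|Y(z,a)-Y(z,a')|\big)\quad\text{for all }z,a,a'.\tag{9}$$

*Fix a sufficiently small $\delta_0>0$, and put $Q_0=z^0+\delta_0Q$. For every sufficiently large $\gamma_0$ there is a $C^{1,\alpha}$ map $f:Q_0\to R^k$ that equals*

$$Y(z,a^0)+\gamma_0P((z-z^0)/\delta_0)$$

*near $\partial Q_0$ and has the following property. For every $a\in A$, the map $G=f-Y(\cdot,a)$ has no zero on the lateral boundary of $Q_0$, and there is $z^*\in Q_0$ such that*

(a) *$G(z^*)=0$ and $DG(z^*)=0$;*

(b) *every clopen subset of $G^{-1}(0)$ that omits $z^*$ has flux zero.*

*Proof.* Enlarge $K\ge1$ so that $Y$, $D_zY$ and $D_z^2Y$ are $K$-Lipschitz in $a$.

*Step 1. Parameters.* For $0<\lambda<1$ put

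$$N=\lceil\lambda^{-\alpha}\rceil\,\lceil2\sqrt k\,\lambda^{-1-\alpha}\rceil^k .$$

The hypothesis on $\alpha$ says that $\alpha+k(1+\alpha)<k+1$. We can therefore fix $\lambda$ so small that the interior of $Q$ contains $N$ disjoint cylinders $\eta_j+\lambda Q$. Put

$$\theta=\tfrac1{10},\qquad\epsilon=\frac{\theta\lambda^{1+\alpha}}{8K^2},\qquad\delta_m=\delta_0\lambda^m,\qquad\gamma_m=\gamma_0\lambda^{m(1+\alpha)},$$

where $\delta_0\le\epsilon$.

*Step 2. A tree of cylinders.* To certain words $w$ of length $m$ we attach a cylinder $Q_w=z^w+\delta_mQ$, a nonempty set $A_w\subset A$ and a point $a^w\in A_w$. We require that for $a,a'\in A_w$,

$$|a_1-a_1'|\le\epsilon\gamma_m/\delta_m,\qquad|Y(z^w,a)-Y(z^w,a')|\le\theta\gamma_m.\tag{10}$$

For the empty word take $Q_0$, $A$ and $a^0$. Then (10) holds if $\gamma_0$ is large.

Assume (10) for $w$. By (9),

$$|a-a'|\le2K\epsilon\gamma_m/\delta_m\qquad(a,a'\in A_w).\tag{11}$$

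Consequently, for $z\in Q_w$, the vector $Y(z,a)-Y(z,a')$ differs from its value at $z^w$ by at most $4K^2\epsilon\gamma_m=\theta\gamma_{m+1}/2$.

Partition $A_w$ into at most $N$ nonempty sets $A_{wj}$ as follows. On each of them, $a_1$ varies by at most $\epsilon\gamma_{m+1}/\delta_{m+1}$, and $Y(z^w,\cdot)$ varies by at most $\theta\gamma_{m+1}/2$. Choose $a^{wj}\in A_{wj}$ and put $z^{wj}=z^w+\delta_m\eta_j$. For all $z\in Q_w$ we then have

$$|Y(z,a)-Y(z,a')|\le\begin{cases}2\theta\gamma_m,&a,a'\in A_w,\\ \theta\gamma_{m+1},&a,a'\in A_{wj}.\end{cases}\tag{12}$$

In particular, (10) holds for $wj$.

*Step 3. The map $f$.* Choose $l>0$ and $N$ disjoint intervals $[t_j-2l,t_j+2l]\subset(-1,1)$. Put $T_j=[t_j-l,t_j+l]\times\frac12B$. Let $\chi_j:Q\to[0,1]$ be smooth, equal to $1$ on $T_j$, and supported in $(t_j-2l,t_j+2l)\times\frac34B$.

The disc theorem [12, Chapter 8, §3] says that two finite families of disjoint, equally oriented embedded balls in a connected open subset of $R^{k+1}$, $k\ge1$, are related by a compactly supported diffeomorphism. Apply it to small smooth convex neighborhoods of our cylinders. We obtain a diffeomorphism $h$ of $Q$ that is the identity near $\partial Q$ and satisfies

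$$h(\eta_j+\lambda(t,\zeta))=(t_j+lt,\ \zeta/2)\qquad((t,\zeta)\in Q,\ 1\le j\le N).$$

For a word $w$ of length $m$, define

$$p_w(z)=Y(z,a^w)+\gamma_mP((z-z^w)/\delta_m).$$

We construct smooth maps $f_m$ on $Q_0$ with $f_m=p_w$ on each cylinder $Q_w$ of generation $m$. Start with $f_0=p_\emptyset$. Outside the cylinders of generation $m$, put $f_{m+1}=f_m$. On $Q_w$, write $(t,\zeta)=h((z-z^w)/\delta_m)$ and put

$$f_{m+1}(z)=\Big(1-\sum_j\chi_j(t,\zeta)\Big)\big[Y(z,a^w)+\gamma_mP(\zeta)\big]+\sum_j\chi_j(t,\zeta)\big[Y(z,a^{wj})+\gamma_{m+1}P(2\zeta)\big].\tag{13}$$

The sums run over the children of $w$. This map equals $p_w$ near $\partial Q_w$ and equals $p_{wj}$ on $Q_{wj}$.

The maps $h$ and $\chi_j$ do not depend on $w$. Hence (11) and (12) give

$$\|D^i(f_{m+1}-f_m)\|_\infty\le C\gamma_m\delta_m^{-i}\qquad(i=0,1,2),$$

with $C$ independent of $m$. Thus $f_m$ converges in $C^1$ to a map $f$, and

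$$\|Df(z)-Df(z')\|\le C'\sum_{m\ge0}\min\big\{\lambda^{m\alpha},\,|z-z'|\lambda^{m(\alpha-1)}\big\}\le C''|z-z'|^\alpha .$$

*Step 4. Proof of (a).* Fix $a\in A$. There is a nested sequence of words $w_m$ with $a\in A_{w_m}$. The cylinders $Q_{w_m}$ shrink to a point $z^*$, and $a^{w_m}\to a$ by (11). Since $f_m=p_{w_m}$ near $z^*$ and $\gamma_m/\delta_m\to0$, we obtain $f(z^*)=Y(z^*,a)$ and $Df(z^*)=D_zY(z^*,a)$.

*Step 5. Proof of (b).* Let $w=w_m$ and $wj=w_{m+1}$. On the lateral boundary of $Q_w$ we have $f=p_w$. By (12), $|G|\ge(1-2\theta)\gamma_m>0$ there. So the flux in $Q_w$ is defined. It can be computed in the coordinates $(t,\zeta)$ of (13), because $h$ is the identity near the end faces.

Consider the slice $t=t_j$. Where $|\zeta|\ge1/2$, we have $f=f_{m+1}$. By (12) and (13), $G$ is then a convex combination of

$$\gamma_mP(\zeta)+e_1\quad\text{and}\quad\gamma_{m+1}P(2\zeta)+e_2,\qquad|e_1|\le\gamma_m/5,\quad|e_2|\le\gamma_{m+1}/10 .$$

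Here $|P(\zeta)|\ge1/4$, and $P(2\zeta)$ is a positive multiple of $P(\zeta)$ of norm at least $1$. Both vectors therefore have positive inner product with $P(\zeta)$, and $G\ne0$.

The rest of this slice is the middle slice of $Q_{wj}$, with the same orientation. Hence, for every clopen $S\subset G^{-1}(0)$, the flux of $S\cap Q_w$ equals the flux of $S\cap Q_{wj}$. If $z^*\notin S$, then $S$ misses $Q_{w_m}$ for large $m$, and all these fluxes are zero. ∎

*Proof of Theorem 3.* We first set up a family of problems, and then specialize it in Examples 3.1 and 3.2.

Let the given starts lie in $[-r,r]^n$, and put $c=r+10$. Write

$$z=(z_1,\zeta)=(x_1-c,\dots,x_{k+1}-c)\in R\times R^k .$$

Define

$$F_i(x)=x_i-c\quad(i=1\text{ or }i>k+1),\qquad(F_2,\dots,F_{k+1})(x)=f(z),$$

where $f$ will be chosen below.

For $i=1$ or $i>k+1$, the equation $H_i=0$ reads

$$x_i-c=(1-\mu)\omega(\mu)-\mu(c-a_i),\qquad\omega(\mu)=\tfrac12\big(\sqrt{c^2+4\mu^2}-c\big).\tag{14}$$

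The right side has derivative at most $-9$ in $\mu\in[0,1]$. It equals $0$ at $\mu=0$ and is at most $-10$ at $\mu=1$. Thus $\mu=m(z_1,a_1)$ is a smooth function, and the set defined by the equations (14) is parametrized by $z$. We regard $Z_a$ as a subset of $z$-space.

For $z\in[-5,0]\times B$ put

$$Y(z,a)=\big(y(x_i,a_i,m(z_1,a_1))\big)_{i=2}^{k+1},$$

with $y$ as in (4). This map is smooth, depends only on the first $k+1$ entries of $a$, and vanishes at $z_1=0$. By Proposition 1, in this cylinder and for $z_1<0$, the set $Z_a$ is the zero set of

$$G=f-Y(\cdot,a).$$

Put $z^0=(-3,0)$. On $z^0+Q$ the value of $\mu$ is bounded away from $0$, and $\partial y/\partial b\ge\mu$. Hence (9) holds with $A=[-r,r]^{k+1}$.

Let $g:R^{k+1}\to R^k$ be a smooth map such that

$$g(z)=\zeta\ \text{ if }z_1\le-4\text{ or }|\zeta|\ge1,\qquad g(z)=P(\zeta)\ \text{ near }z^0 .$$

Fix $\delta_0\le1/16$ so small that Lemma 6 applies and $g=P(\zeta)$ near $Q_0$. Let $\chi$ be a smooth cutoff that equals $1$ near $Q_0$ and is supported in the interior of $z^0+Q$. For large $\Lambda$, put

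$$f=\Lambda g+\chi\,Y(\cdot,a^0)\qquad\text{outside }Q_0 .$$

Inside $Q_0$ take the map of Lemma 6, with $\gamma_0=\Lambda\delta_0$ if $P$ is the identity and $\gamma_0=\Lambda\delta_0^2$ if $P$ is the square. Then $F\in C^{1,\alpha}$. On $([-5,0]\times B)\setminus Q_0$ we have $G/\Lambda\to g$ in $C^1$ as $\Lambda\to\infty$, uniformly in $a$.

Consider for a moment the problem with $f=\Lambda\zeta$ everywhere. Each $H_i$ is then strictly increasing in $x_i$, so there is exactly one zero for each $\mu$, and it depends continuously on $\mu$. For $z_1\ge-5$ and large $\Lambda$, this zero satisfies $|\zeta|<1$. Our $f$ agrees with $\Lambda\zeta$ when $z_1\le-4$ or $|\zeta|\ge1$, which has two consequences.

- The part of $Z_a$ with $z_1\le-4$ is one arc, joining $(a,1)$ to a point $z^{\rm in}$ of the slice $z_1=-4$.
- All points of $Z_a$ with $z_1\ge-4$ satisfy $|\zeta|<1$.

Let $Z$ be the zero set of $G$ in $[-4,-1]\times B$. On the slice $z_1=-4$, the only zero is $z^{\rm in}$, and it has index $1$. So a clopen subset of $Z$ containing $z^{\rm in}$ has flux $1$.

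**Example 3.1.** (A singular point for every start). Let $P$ be the identity and $g(z)=\zeta$. For large $\Lambda$, all zeros of $G$ on the slice $z_1=-3$ lie in $Q_0$.

Suppose that $z^{\rm in}$ and $z^*$ lie in different components of $Z$. Then some clopen set contains $z^{\rm in}$ and omits $z^*$. Its flux is $1$ on the slice $z_1=-4$ and, by Lemma 6(b), it is $0$ on the slice $z_1=-3$. This is impossible, so $z^*\in\Gamma_a$.

The $n-k$ equations (14) have independent differentials. By Lemma 6(a) and Proposition 1(ii), the differentials of the other $k$ equations vanish at $z^*$ on the tangent space of the set defined by (14). Hence $z^*$ has corank $k$.

A homotopy path consisting only of regular points would be open and closed in $Z_a$. It would then equal $\Gamma_a$, which contains $z^*$. So no such path exists, and (i) is proved.

**Example 3.2.** (A fork for every start). Let $k=2$, identify $R^2$ with $\mathbb C$, and let $P(\zeta)=\zeta^2$. Choose a smooth complex function $\vartheta$ with

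$$\vartheta(\zeta)=-\log(1+2\bar\zeta)\ \text{ for }|\zeta|\le\tfrac14,\qquad\vartheta(\zeta)=-\log(\zeta+2|\zeta|^2)\ \text{ for }|\zeta|\ge1 .$$

The arguments of the logarithms have positive real part near these sets, so such a function exists. Put

$$g_1(\zeta)=\zeta^2(1+2\bar\zeta)e^{\vartheta(\zeta)}.$$

Then $g_1=\zeta^2$ for $|\zeta|\le1/4$ and $g_1=\zeta$ for $|\zeta|\ge1$. Its only zero other than $0$ is $-1/2$, which is nondegenerate and has index $-1$. Define

$$g(z)=(1-\beta(z_1))\zeta+\beta(z_1)g_1(\zeta)-\kappa(z_1)\psi(\zeta),$$

where the smooth functions $\beta,\kappa,\psi$ are chosen as follows.

- $\beta=0$ for $z_1\le-4$, and $\beta=1$ for $z_1\ge-7/2$.
- $\kappa$ is nondecreasing, equals $0$ for $z_1\le-2$, and equals $1/256$ for $z_1\ge-1$.
- $\psi=1$ for $|\zeta|\le1/8$, and $\psi=0$ for $|\zeta|\ge1/4$.

For large $\Lambda$, the map $G$ has three properties, uniformly in $a$.

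1. On the slice $z_1=-3$ it has exactly one zero outside $Q_0$. This zero is near $\zeta=-1/2$ and has index $-1$.
2. It has no zero with $-3\le z_1\le0$ and $|\zeta|=1/8$.
3. Its zeros in $[-1,0]\times\frac18B$ form two disjoint graphs over $z_1$, each of index $+1$ in every slice. They end at $z=(0,\pm1/16)$.

By (14), the two endpoints correspond to points $x>0$ with $F(x)=0$. These are distinct solutions of (1).

A clopen subset of $Z$ that omits $z^*$ has flux $0$ or $-1$, by property 1 and Lemma 6(b). So it cannot contain $z^{\rm in}$. Hence $z^*\in\Gamma_a$.

Next, suppose that one of the two graphs meets the slice $z_1=-1$ outside the component of $z^*$ in $Z$. Take a clopen set $S\subset Z$ that contains this point and omits $z^*$. By property 2, the flux of $S$ in $[-3,-1]\times\frac18B$ is defined. It is at least $1$ at $z_1=-1$, by property 3. It is $0$ at $z_1=-3$, by property 1 and Lemma 6(b). This contradiction shows that $\Gamma_a$ contains both graphs for $z_1<0$.

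For $-1<z_1<0$, the two graphs are different components of $Z_a\cap\{z_1>-1\}$. A homotopy path eventually stays in one component of this set, so it cannot contain both graphs.

For almost every $a$, the set $\Gamma_a$ is arcwise connected by Theorem 2(i). Follow an arc from $(a,1)$ until it first meets a chosen one of the two graphs, and then follow that graph. This gives a homotopy path to the corresponding solution, and (ii) is proved.

It remains to check the assumptions. In both examples $F_i(x)>0$ whenever $x_i\ge c+1$, so Assumption 2 holds at every $a$ with $\rho=c+1$. To obtain Assumption 1, add

$$\Big(\max\Big\{0,\ \sum_jx_j-n(c+1)-1\Big\}\Big)^3$$

to every component of $F$. Assumption 2 persists with the same $\rho$. For the given starts, Lemma 5 places the old and the new sets $Z_a$ in $\{\max_jx_j\le c+1\}$. The two maps agree near this set, so the conclusions are unchanged.

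For the homotopy (2), put $\omega=0$ in (14), delete the first term of (4), and omit the last modification. The rest of the proof is the same. ∎

The last example explains why Assumption 2 involves points outside the orthant.

**Example 3.3.** (Exterior starting points). Let $n=2$ and $F_2=1$. Let $F_1$ be a smooth function that equals $1$ for $x_2\ge0$ and equals $-x_1-1$ for $x_2\le-3/8$. Assumption 1 holds.

Take $a_1\ge-1$ and $a_2\le-1$, and suppose that (3) has a zero with $\mu=1/2$. In the notation of Proposition 1,

$$v_2=1+(u_2-a_2)/2>1 .$$

Hence $u_2<1/4$, and $x_2=(u_2+a_2)/2<-3/8$. But then $v_1=-1-a_1\le0$, which contradicts Proposition 1.

So $Z_a$ misses the level $\mu=1/2$, and no homotopy path exists for any of these starts. Thus the convergence statement in [9, Theorem 1] needs a hypothesis beyond Assumption 1 for exterior starting points, even when $F$ is smooth.
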